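\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}[lemma]{Claim}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\U}{\mathcal U}

\title{Admissible Patterns of Discontinuity for Strong Invariance of Control Systems with Positive Componentwise Disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider locally Lipschitz control systems in which each component has its own input and is multiplied by a state dependent Borel disturbance, bounded between positive constants. We ask on which variables each disturbance may depend arbitrarily, while being Lipschitz in the others, if Nagumo's tangency condition is still to imply strong invariance. In dimension at least three we find all such patterns of dependence, for single valued and for set valued disturbances. The classification rests on a necessary and sufficient Hamiltonian inequality for strong invariance. It also shows that, in dimension at least three, uniqueness holds for all such positive vector fields with $i$th component measurable in $x_{\ell(i)}$ and Lipschitz in the other variables if and only if $\ell\circ\ell=\ell$. We also characterize monotonicity when each disturbance is single valued and irregular only in its own coordinate.
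\end{abstract}

\section{Introduction}

Flow invariance theory replaces statements about all trajectories of a system by tests at single points. Given a multifunction $F$ on $\R^n$ and a closed set $S\subseteq\R^n$, the pair $(F,S)$ is \emph{strongly invariant} if no trajectory of $\dot x\in F(x)$ that starts in $S$ ever leaves $S$. For locally Lipschitz $F$ with compact convex values, this is equivalent (cf.\ \cite[Chapter 4]{CLSW}) to the tangential condition
\begin{equation}\label{tan}
F(x)\subseteq T^B_S(x)\quad\text{for all }x\in S,
\end{equation}
and also to the Hamiltonian inequality
\begin{equation}\label{ham}
H_F(x,\zeta):=\sup_{v\in F(x)}\langle\zeta,v\rangle\le0\quad\text{for all }x\in S,\ \zeta\in\hat N_S(x).
\end{equation}
Here $T^B_S$ is the Bouligand tangent cone and $\hat N_S$ is the Fr\'echet normal cone (see Appendix \ref{app}). For general $F$, (\ref{tan}) implies (\ref{ham}), but neither gives strong invariance, as $\dot x=|x|^{1/2}$ and $S=\{0\}$ show.

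Malisoff \cite{M} proposed the study of such tests for the disturbed systems
\begin{equation}\label{sys}
\dot x\in F(x):=\prod_{i=1}^nF_i(x),\qquad F_i(x):=\{g_i(x,a)\delta: a\in A,\ \delta\in D_i(x)\},
\end{equation}
where the $g_i$ are locally Lipschitz, $A$ is compact, and the disturbances $D_i$ are only Borel measurable. His results rely on a zeroing hypothesis. For (\ref{sys}), he assumes that $D_i(x)$ contains $0$ and generates a cone independent of $x$. This leaves out disturbances that change the speed of a component without ever stopping it. One of these occurs in his motivating example
\begin{equation}\label{mal}
\dot x_1=1,\qquad \dot x_2=1\ \text{ if }x_2\ge0,\qquad \dot x_2=10\ \text{ if }x_2<0 .
\end{equation}

Positive disturbances cannot be completely arbitrary, since the system $\dot x_1=1+|x_1-x_2|^{1/2}$, $\dot x_2=1$ is tangent to the diagonal and yet can leave it. The product form of (\ref{sys}) suggests the following question. \emph{On which of the variables $x_1,\dots,x_n$ may each $D_i$ depend in an arbitrary way, if the tests are to remain valid for every closed set?}

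In this note we answer the question. For $n\ge3$ and single valued disturbances, the following two rules are necessary and sufficient. First, each $D_i$ has at most one irregular variable. Second, if that variable is $x_j$ with $j\ne i$, then $g_j$ has a fixed strict sign and $D_j$ has no irregular variable other than $x_j$. In particular, all the disturbances may simultaneously be merely measurable in their own coordinates, however the $g_i$ vanish or change sign. For set valued disturbances, the sign condition is needed for $j=i$ as well. The positive results follow from an exact Hamiltonian characterization of strong invariance. The main negative result is a resonance between two components, each of which is irregular in a single variable that is crossed at positive speed.

Section \ref{sec2} gives our hypotheses and examples. The invariance results are stated and compared with the literature in Section \ref{sec3}, and are proved in Section \ref{sec4}. Section \ref{sec5} treats monotone control systems. The appendix contains the facts we need from nonsmooth and real analysis.

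\section{Dependence Patterns and Examples}\label{sec2}

Throughout, $A$ is a nonempty compact subset of a Euclidean space, each $g_i:\R^n\times A\to\R$ is locally Lipschitz, and each $D_i$ is a Borel multifunction whose values are nonempty compact subsets of $[1/\Lambda,\Lambda]$, for a constant $\Lambda\ge1$ depending on the system. When $D_i$ is single valued we write $D_i=\{d_i\}$. A \emph{trajectory} is an absolutely continuous $y:[0,T]\to\R^n$ with $\dot y(t)\in F(y(t))$ for almost all (a.a.) $t$. The Euclidean norm is $|\cdot|$, and $z^{j,s}$ denotes the point $z$ with its $j$th coordinate replaced by $s$.

Let $R\subseteq\{1,\dots,n\}$. A function or compact valued multifunction $D$ is \emph{Lipschitz off $R$} if each compact set admits a constant $L$ such that the (Hausdorff) distance between $D(x)$ and $D(y)$ is at most $L|x-y|$ whenever $x,y$ lie in that set and $x_j=y_j$ for all $j\in R$. We call an index $j$ a \emph{clock} if $g_j$ is everywhere positive or everywhere negative.

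A \emph{pattern} is a list $P=(J;R_1,\dots,R_n)$ of subsets of $\{1,\dots,n\}$. The system (\ref{sys}) \emph{has pattern $P$} if each $j\in J$ is a clock and each $D_i$ is Lipschitz off $R_i$. We call $P$ \emph{admissible} if:
\begin{itemize}
\item[$(P_1)$] Each $R_i$ has at most one element.
\item[$(P_2)$] If $j\in R_i$ and $j\neq i$, then $j\in J$ and $R_j\subseteq\{j\}$.
\end{itemize}
Our working hypothesis on an individual system is:
\begin{itemize}
\item[$(L)$] There is a map $\ell$ of $\{1,\dots,n\}$ to itself with $\ell\circ\ell=\ell$ such that each $D_i$ is Lipschitz off $\{\ell(i)\}$. For each $i$, either $\ell(i)$ is a clock, or $\ell(i)=i$ and $D_i$ is single valued.
\end{itemize}
The fixed points of $\ell$ are called \emph{leaders}, and the other indices are \emph{followers}.

\begin{example}
If $\ell$ is the identity, then $(L)$ allows every system $\dot x_i\in g_i(x,A)d_i(x)$ in which $d_i$ is Lipschitz off $\{i\}$. This includes (\ref{mal}). It also includes $d_i(x)=2+\sin(\beta_i(x_i)+x_1+\dots+x_n)$ for arbitrary Borel functions $\beta_i$.
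\end{example}

\begin{example}\label{stack}
If $\ell\equiv1$ and $F_1\equiv\{1\}$, then $x_1$ is time, and $(L)$ describes a Carath\'eodory system, measurable in time and Lipschitz in the state. Condition $(L)$ is preserved by taking products of systems, which is called stacking in \cite{M}. It persists when the factors are then coupled through the $g_i$, as long as clocks remain clocks. Thus $(L)$ allows coupled Carath\'eodory systems, each with its own state dependent clock.
\end{example}

\begin{example}\label{bump}
Single valuedness cannot be dropped from $(L)$. Let $\psi(s)=e^{-1/s}\sin^2(\pi/s)$ for $s>0$ and $\psi(s)=0$ otherwise. Consider
\[
\dot x_1=1,\qquad \dot x_2\in\psi'(x_1)D_2(x),\qquad
D_2(x)=\begin{cases}\{1\},&x_2\ge0,\\ \{1,10\},&x_2<0,\end{cases}
\]
and $S=\{x:x_2\ge\psi(x_1)\}$. On $S$ we have $F(x)=\{(1,\psi'(x_1))\}$, so (\ref{tan}) holds. For $k\ge1$, $\psi$ vanishes at both ends of $[\frac1{k+1},\frac1k]$ and takes the value $e^{-k-1/2}>10^{-k}$ inside. Let $t_k$ be the last point of this interval where $\psi=10^{-k}$. Set $y_1(t)=t$, $y_2(0)=0$, and
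\[
y_2=\psi-10^{-k}\ \text{ on }[\tfrac1{k+1},t_k],\qquad y_2=10(\psi-10^{-k})\ \text{ on }[t_k,\tfrac1k].
\]
The pieces fit together to form a Lipschitz arc, and $y_2<0$ on $(t_k,\frac1k]$. Hence $y$ is a trajectory from $0\in S$ to $(1,-1)\notin S$.
\end{example}

\section{Statement and Discussion of Main Results}\label{sec3}

\subsection{Classification of Patterns}

\begin{theorem}\label{class}
Let $n\ge3$. For each pattern $P$, the following are equivalent.
\begin{itemize}
\item[(a)] $P$ is admissible.
\item[(b)] For every system (\ref{sys}) with pattern $P$ and single valued disturbances, and every closed $S$, condition (\ref{ham}) implies that $(F,S)$ is strongly invariant.
\item[(c)] The same holds with (\ref{tan}) in place of (\ref{ham}).
\item[(d)] For every single valued $F$ with pattern $P$, each initial value problem has a unique forward local solution.
\end{itemize}
If $P$ is not admissible, then (b), (c) and (d) already fail for a continuous vector field. If set valued disturbances are allowed, then each of (b) and (c) holds if and only if $P$ is admissible and $R_i\subseteq J$ for all $i$.
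\end{theorem}

When $J=\{1,\dots,n\}$, our counterexamples all have $g_i\equiv1$. Taking $R_i=\{\ell(i)\}$ therefore determines all versions of Carath\'eodory's uniqueness theorem in which each equation uses one coordinate as its time variable.

\begin{corollary}
Let $n\ge3$, and let $\ell$ be any map of $\{1,\dots,n\}$ to itself. Consider the Borel vector fields $f$ on $\R^n$ such that each $f_i$ is bounded between positive constants and Lipschitz off $\{\ell(i)\}$. Forward uniqueness holds for all of these fields if and only if $\ell\circ\ell=\ell$.
\end{corollary}

\begin{remark}
For $n=2$ and single valued disturbances, (b) and (c) are equivalent to $(P_1)$ alone. Necessity follows from Case 1 in Section \ref{proof1}. For sufficiency, let $\rho$ be the product of those $d_i$ for which $R_i=\{3-i\}$. Each $d_i/\rho$ is Lipschitz off $\{i\}$, so Theorem \ref{char} below applies to $F/\rho$. Division by $\rho$ only reparametrizes trajectories, and it preserves (\ref{ham}).
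\end{remark}

\subsection{A Strong Invariance Characterization}

Condition (\ref{ham}) is not necessary under $(L)$. For instance, let $\dot x_2=1$, and let $\dot x_1$ equal $2$ when $x_1=0$ and $1$ otherwise. The diagonal is strongly invariant, but (\ref{ham}) fails at the origin. We therefore relax the Hamiltonian on a null family of coordinate hyperplanes. For a null set $N\subseteq\R$, write $m_i=\max_{a\in A}\zeta_ig_i(x,a)$ and set
\begin{equation}\label{HN}
H^N_F(x,\zeta):=\sum_{i:\ x_{\ell(i)}\notin N}\ \max_{\delta\in D_i(x)}m_i\delta\ +\sum_{i:\ x_{\ell(i)}\in N}\ \min_{\delta\in[1/\Lambda,\Lambda]}m_i\delta .
\end{equation}
Then $H^N_F\le H^\emptyset_F=H_F$.

\begin{theorem}\label{char}
Let (\ref{sys}) satisfy $(L)$ and let $S\subseteq\R^n$ be closed. Then $(F,S)$ is strongly invariant if and only if there is a null set $N\subseteq\R$ such that
\begin{equation}\label{hamN}
H^N_F(x,\zeta)\le0\quad\text{for all }x\in S,\ \zeta\in\hat N_S(x).
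\end{equation}
In the necessity part, $N$ can be chosen to depend only on $\ell$ and the $D_i$, and to be empty if the $D_i$ are continuous.
\end{theorem}

The criteria of \cite{KMW,M} use proximal normals, which form a smaller cone than $\hat N_S$. These do not suffice here.

\begin{example}
Let $E$ be the complement in $\R$ of the union of the intervals $(m4^{-k},m4^{-k}+8^{-k})$ for $m\in\mathbb Z$ and $k\ge2$. Put $\phi(s)=\int_0^s1_E$, so $\phi(1)\ge1/2$. Let $Z$ be the null set of points of $E$ that are not density points of $E$. Take $S=\{x:x_2\ge\phi(x_1)\}$ and $F=\{(d_1,1)\}$, where $d_1=1$ if $x_1\in Z$ and $d_1=4$ otherwise.

Each nonzero proximal normal at $(s,\phi(s))$ is a positive multiple of $(\xi,-1)$, where $\xi\in[0,1]$ is a proximal subgradient of $\phi$ at $s$. If $s\notin E$, then $\xi=0$. At a density point of $E$ no such $\xi$ exists, since $\phi'(s)=1$ while $\phi(s+h)-\phi(s)\le h-h^{3/2}$ for $h=4^{-k}$. Thus $H_F\le0$ on all proximal normals. However, the trajectory $(4t,t)$ is outside $S$ at $t=1/4$.
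\end{example}

We also need the following well-posedness result.

\begin{theorem}\label{well}
Assume $(L)$ with single valued disturbances, and assume that $F$ is single valued or that $\ell$ is the identity. For each measurable input $\alpha$ with values in $A^n$ and each initial state, the system $\dot x_i=g_i(x,\alpha_i(t))d_i(x)$, $1\le i\le n$, has a forward local solution. For each compact set $Q$ and $T>0$, there is a constant $C$ such that any two solutions $x,y:[0,T]\to Q$, with inputs $\alpha,\beta$, satisfy
\[
\max_{[0,T]}|x-y|\le C\Big(|x(0)-y(0)|+\int_0^T|\alpha-\beta|\,dt\Big).
\]
\end{theorem}

\subsection{Relationship to Known Results}

Strong invariance criteria without Lipschitz continuity are known for one-sided Lipschitz inclusions \cite{DRW}, for stratified systems \cite{BW}, and for systems whose trajectories are realized by feedbacks that are continuous in the state \cite{KMW,M}. Systems satisfying $(L)$ need not belong to any of these classes. We keep the idea of \cite{KMW,M} of realizing each trajectory by a feedback, but our feedbacks may be discontinuous at every point. The closest counterpart of Theorem \ref{char} is the measurable viability and invariance theory of \cite{FPR}, which has one irregular variable, namely time, as in Example \ref{stack}. The recent compositional results of \cite{CD} assume Lipschitz subsystems.

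For continuous vector fields, uniqueness is known when all components are Lipschitz along one common family of hypersurfaces transversal to the field \cite{Cid,CT,SND}. This corresponds to constant $\ell$. Cid \cite{Cid} also gave examples showing that transversality and codimension one are needed there, and Cases 1--3 in Section \ref{proof1} are elementary examples of that kind. For discontinuous fields, Bressan and Shen \cite{BS} proved existence with several transversal measurable variables. Uniqueness is known under bounded directional variation \cite{B} and under piecewise Lipschitz conditions \cite{PR}. When $d_i$ depends on $x_i$ alone, Theorem \ref{well} reduces to the Lipschitz case by the classical substitution $\int dx_i/d_i$.

Our proof of Theorem \ref{well} follows Hartman's principle \cite[Chapter V]{H}, extended in \cite{LTW}, that uniqueness holds if the system can be written using continuous one-forms with bounded exterior derivatives. The forms in (\ref{normal}) below are measurable analogues of these, and for continuous data the uniqueness assertion is essentially an instance of that principle. The majorants and minorants in the proof of Theorem \ref{char} are borrowed from Perron's theory of integration. To our knowledge, the classification in Theorem \ref{class} and the characterization in Theorem \ref{char} are new.

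\section{Proof of Main Results}\label{sec4}

\subsection{Proof of Theorem \ref{well}}

Put $\eps_i=0$ for leaders and $\eps_i=1$ for followers. By a \emph{normal system} we mean a system
\begin{equation}\label{normal}
\eps_i\dot x_i+c_i(x)\,\dot x_{\ell(i)}=\gamma_i(t,x),\qquad 1\le i\le n,
\end{equation}
with the following properties. Each $c_i$ is Borel, locally bounded, and Lipschitz off $\{\ell(i)\}$. For each leader $j$, $c_j$ is positive and $1/c_j$ is locally bounded. The map $\gamma$ is measurable in $t$, and is locally bounded and locally Lipschitz in $x$ uniformly in $t$. We abbreviate (\ref{normal}) as $\Theta(x)\dot x=\gamma(t,x)$, and define
\[
\Phi_i(z,x):=\eps_i(x_i-z_i)+\int_{z_j}^{x_j}c_i(z^{j,s})\,ds,\qquad j=\ell(i).
\]
Fix a compact cube $Q$ with edges parallel to the axes. The letter $C$ and the symbol $O$ refer to constants that depend only on the bounds and Lipschitz constants of the data on $Q$. Solutions of (\ref{normal}) in $Q$ are $C$-Lipschitz.

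\begin{lemma}\label{frozen}
The following hold for $z,z',x,x'\in Q$.
\begin{itemize}
\item[(i)] $C^{-1}|x-x'|\le|\Phi(z,x)-\Phi(z,x')|\le C|x-x'|$.
\item[(ii)] $|\Phi(z,x)-\Phi(z,z')-\Phi(z',x)|\le C|z-z'|\,|x-z'|$.
\item[(iii)] If $y:[t,t+h]\to Q$ is $L$-Lipschitz and stays within distance $\rho$ of $z$, then
\[
\Big|\Phi(z,y(t+h))-\Phi(z,y(t))-\int_t^{t+h}\Theta(y)\dot y\Big|\le CL\rho h.
\]
\end{itemize}
In particular, $\Phi$ is Lipschitz on $Q\times Q$.
\end{lemma}

\begin{proof}
For a leader $j$, $\Phi_j(z,\cdot)$ is an increasing bi-Lipschitz function of $x_j$. For a follower $i$, $\Phi_i(z,\cdot)$ is $x_i$ plus a Lipschitz function of $x_{\ell(i)}$. This gives (i). With $j=\ell(i)$, the $i$th component in (ii) is $\int_{z_j'}^{x_j}[c_i(z^{j,s})-c_i((z')^{j,s})]\,ds$, and the integrand is $O(|z-z'|)$. The change of variables formula is valid for bounded Borel integrands and Lipschitz substitutions. Hence the increment of $\Phi_i(z,y)$ in (iii) equals
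\[
\int_t^{t+h}\big[\eps_i\dot y_i(s)+c_i(z^{j,y_j(s)})\dot y_j(s)\big]\,ds .
\]
Since $|c_i(z^{j,y_j(s)})-c_i(y(s))|\le C\rho$, this proves (iii). The last assertion follows from (i), (ii) and $\Phi(z,z)=0$.
\end{proof}

The system in Theorem \ref{well} is equivalent to a normal system. For leaders, take $c_j=1/d_j$ and $\gamma_j=g_j(x,\alpha_j(t))$. Followers occur only when $F=\{f\}$ is single valued, and for them we take $c_i=-f_i/f_{\ell(i)}$ and $\gamma_i=0$. This $c_i$ is Lipschitz off $\{\ell(i)\}$ because $\ell(i)$ is a clock and $\ell(\ell(i))=\ell(i)$.

To prove existence, center $Q$ at the initial state $\bar x$. By the triangular form of $\Phi$, the sets $\Phi(z,Q)$ contain a fixed ball about $0$ for all $z$ near $\bar x$. For small $h>0$, define $x^h(0)=\bar x$ and
\[
\Phi(x^h(kh),x^h(t))=\int_{kh}^t\gamma(s,x^h(kh))\,ds,\qquad kh\le t\le(k+1)h .
\]
By (i), these arcs are defined, stay in $Q$, and have a common Lipschitz constant on an interval independent of $h$. By (iii),
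\begin{equation}\label{euler}
\int_0^t\Theta(x^h)\dot x^h=\int_0^t\gamma(s,x^h(s))\,ds+O(h).
\end{equation}
For any arc $x$ in $Q$ with this Lipschitz constant, (iii) also shows that $\int_0^t\Theta(x)\dot x$ is within $O(1/m)$ of $\sum_{k=0}^{m-1}\Phi(x(kt/m),x((k+1)t/m))$. The integral is therefore continuous under uniform convergence of such arcs. By (\ref{euler}), the limit of a uniformly convergent subsequence of $x^h$ solves (\ref{normal}).

To prove the estimate, let $x,y$ be solutions in a cube $Q$, with right-hand sides $\gamma^\alpha,\gamma^\beta$ in (\ref{normal}). Set $E(t)=\Phi(y(t),x(t))$, which is Lipschitz. Applying (ii) and (iii) with $z=y(t)$ gives
\[
E(t+h)=E(t)+\int_t^{t+h}[\gamma^\alpha(s,x(s))-\gamma^\beta(s,y(s))]\,ds+O\big((|E(t)|+h)h\big).
\]
Thus $|\dot E|\le C(|E|+|\alpha-\beta|)$ almost everywhere. Gronwall's inequality and (i) finish the proof.

\subsection{Proof of Theorem \ref{char}}

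We first prove sufficiency. Assume (\ref{hamN}), and let $y:[0,T]\to\R^n$ be a trajectory with $y(0)\in S$. Choose $Q$ to contain $y$ in its interior.

\begin{claim}\label{real}
There are a normal system solved by $y$ and a constant $M$ with the following property. Let $[t,t+h]\subseteq[0,T]$ and $\bar\gamma(x)=\frac1h\int_t^{t+h}\gamma(s,x)\,ds$. For each $x\in S\cap Q$ and $\zeta\in\hat N_S(x)$, there exist $v,b\in[-M,M]^n$ such that $\langle\zeta,v\rangle\le0$ and
\[
\eps_iv_i+b_iv_{\ell(i)}=\bar\gamma_i(x)\quad\text{for all }i.
\]
Moreover, $b_i=c_i(x)$ whenever $x_{\ell(i)}\notin N$, and $b_j\ge1/M$ for each leader $j$.
\end{claim}

\begin{proof}
The functions $F_i^-=\min F_i$ and $F_i^+=\max F_i$ are Borel and Lipschitz off $\{\ell(i)\}$. Choose Borel functions $\theta_i:[0,T]\to[0,1]$ with $\dot y_i=(1-\theta_i)F_i^-(y)+\theta_iF_i^+(y)$ almost everywhere. Given $x$ and $\zeta$, let $\delta_i$ attain the $i$th maximum or minimum in (\ref{HN}). We arrange that $\zeta_iv_i\le m_i\delta_i$ for every $i$, so that $\langle\zeta,v\rangle\le H_F^N(x,\zeta)\le0$. We treat each leader $j$ together with its followers.

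Suppose $j$ is a clock. Then $y_j$ is strictly monotone. Let $\tau_j$ be its inverse, extended to $\R$ by constants. For each $i$ with $\ell(i)=j$, define
\[
f_i(x)=\big(1-\theta_i(\tau_j(x_j))\big)F_i^-(x)+\theta_i(\tau_j(x_j))F_i^+(x).
\]
These functions are Borel and Lipschitz off $\{j\}$, and $\dot y_i=f_i(y)$ almost everywhere. Also, $f_j$ has the sign of $g_j$ and is locally bounded away from zero. Take $c_j=1/|f_j|$ and $\gamma_j=\operatorname{sign}g_j$, and take $c_i=-f_i/f_j$ and $\gamma_i=0$ for the followers. If $x_j\notin N$, choose $v_i=f_i(x)$ and $b_i=c_i(x)$. If $x_j\in N$, choose $v_i=g_i(x,a)\delta_i$ with any $a\in A$, and let $b_j=1/|v_j|$ and $b_i=-v_i/v_j$ for the followers.

Suppose $j$ is not a clock. Then it has no followers and $D_j=\{d_j\}$. Take $c_j=1/d_j$ and
\[
\gamma_j(t,x)=(1-\theta_j(t))\min g_j(x,A)+\theta_j(t)\max g_j(x,A).
\]
Then $\zeta_j\bar\gamma_j(x)\le m_j$, and we choose $v_j=\bar\gamma_j(x)\delta_j$ and $b_j=1/\delta_j$.

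In both cases $c$ and $\gamma$ depend only on the system and on $y$, and the bounds on $v$ and $b$ are uniform on $Q$.
\end{proof}

Enlarge $M$ so that $|c_i|\le M$ on $Q$. Using the map $\Phi$ of this normal system, set
\[
e(t):=\min\{|\Phi(y(t),x)|:x\in S\cap Q\}.
\]
This function is Lipschitz, and it vanishes exactly when $y(t)\in S$.

\begin{claim}\label{step}
There exist $C,r_0>0$ such that $e(t+h)\le e(t)+Crh$ whenever $0\le t<t+h\le T$ and $r:=e(t)+h\le r_0$.
\end{claim}

\begin{proof}
Let $z=y(t)$ and $w=\bar\gamma(z)$, and let $x^0$ attain the minimum defining $e(t)$. Choose $C_0\ge1$ that bounds $|\gamma|$ on $Q$ and serves as the constant in Lemma \ref{frozen}(i). Let $B$ be the closed ball of radius $3C_0^2r$ about $z$. Then $x^0\in B$, and $B\subseteq Q$ if $r_0$ is small. For $0\le\tau\le h$,
\begin{equation}\label{inside}
|\Phi(z,x^0)-\tau w|\le C_0r,\qquad |\Phi(z,x)-\tau w|\ge2C_0r\quad\text{for }x\in\partial B.
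\end{equation}
We would like to minimize $|\Phi(z,x)-\tau w|$ over $S\cap B$ and apply Claim \ref{real} at the minimizer. Since $\Phi(z,\cdot)$ need not be differentiable there, we first replace each of its components by two everywhere differentiable functions.

For each leader $j$, choose $\sigma_j\in\{-1,1\}$ with $\sigma_jw_j\ge0$. Fix $\eta>0$ and an index $i$, and let $j=\ell(i)$. On the interval $I=\{x_j:x\in B\}$, put $\varphi(s)=\sigma_jc_i(z^{j,s})$. Apply Lemma \ref{major} to $\varphi$ and to $-\varphi$, each redefined to equal $M$ on $N$. This gives functions $k_i^\pm$ that are everywhere the derivatives of their integrals and satisfy $|k_i^\pm|\le M+1$, $\int_I|k_i^\pm-\varphi|\le\eta$, and
\[
k_i^-\le\varphi\le k_i^+\ \text{ on }I\setminus N,\qquad k_i^-\le-M\ \text{ and }\ k_i^+\ge M\ \text{ on }I\cap N.
\]
The functions
\[
U_i^\pm(x)=\eps_i(x_i-z_i)+\sigma_j\int_{z_j}^{x_j}k_i^\pm(s)\,ds
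\]
are differentiable everywhere and are within $\eta$ of $\Phi_i(z,\cdot)$ on $B$.

Let $x\in S\cap B$ and $\zeta\in\hat N_S(x)$, and take $v,b$ from Claim \ref{real}. Then
\[
\langle\nabla U_i^\pm(x),v\rangle-\bar\gamma_i(x)=\big(k_i^\pm(x_j)-\sigma_jb_i\big)\,(\sigma_jv_j).
\]
Both factors on the right are bounded independently of $\eta$. The second equals $\sigma_j\bar\gamma_j(x)/b_j$, so it is at least $-Cr$, because $|\bar\gamma(x)-w|\le Cr$. The first is at most $Cr$ for $k_i^-$ and at least $-Cr$ for $k_i^+$. Indeed, if $x_j\notin N$ then $\sigma_jb_i=\sigma_jc_i(x)=\varphi(x_j)+O(r)$, while if $x_j\in N$ we use $|b_i|\le M$. It follows that
\begin{equation}\label{oneside}
\langle\nabla U_i^-(x),v\rangle-w_i\le Cr,\qquad w_i-\langle\nabla U_i^+(x),v\rangle\le Cr,
\end{equation}
with $C$ independent of $\eta$.

Writing $s_+=\max\{s,0\}$, define
\[
V(\tau,x)=\Big(\eta^2+\sum_{i=1}^n\big[(U_i^-(x)-\tau w_i)_+^2+(\tau w_i-U_i^+(x))_+^2\big]\Big)^{1/2}
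\]
and $W(\tau)=\min\{V(\tau,x):x\in S\cap B\}$. The function $V$ is differentiable, and on $B$ it is within $\eta\sqrt{2n+1}$ of $|\Phi(z,x)-\tau w|$. For small $\eta$, (\ref{inside}) shows that any minimizer $x$ is interior to $B$. Hence $\zeta:=-\nabla_xV(\tau,x)\in\hat N_S(x)$. For the corresponding $v$ we have $\langle\nabla_xV,v\rangle\ge0$, so the chain rule and (\ref{oneside}) give
\[
\partial_\tau V(\tau,x)\le\partial_\tau V(\tau,x)+\langle\nabla_xV(\tau,x),v\rangle\le Cr .
\]
Thus the upper right Dini derivative of the continuous function $W$ is at most $Cr$ at every point of $[0,h)$, and so $W(h)\le W(0)+Crh$. Letting $\eta\to0$, we obtain $x^1\in S\cap B$ with
\[
|\Phi(z,x^1)-hw|\le e(t)+Crh .
\]
By Lemma \ref{frozen}(iii), $\Phi(z,y(t+h))=hw+O(h^2)$. Lemma \ref{frozen}(ii) then gives $\Phi(y(t+h),x^1)=\Phi(z,x^1)-hw+O(rh)$, which proves the claim.
\end{proof}

By Claim \ref{step}, $\dot e\le Ce$ at a.a.\ times at which $e<r_0$. Since $e(0)=0$, Gronwall's inequality gives $e\equiv0$. Hence $y$ stays in $S$.

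We turn to necessity. Choose a null set $N$ such that each point outside $N$ is a Lebesgue point of all the functions
\[
s\mapsto\min D_i(z^{\ell(i),s}),\qquad s\mapsto\max D_i(z^{\ell(i),s}),\qquad 1\le i\le n,\ z\in\mathbb Q^n .
\]
If the $D_i$ are continuous, take $N=\emptyset$. These functions depend continuously on $z$, locally uniformly in $s$, so the same property holds for all $z\in\R^n$.

Assume $(F,S)$ is strongly invariant, and fix $x\in S$ and $\zeta\in\hat N_S(x)$. Choose $a_i\in A$ with $\zeta_ig_i(x,a_i)=m_i$. Let $d_i$ be the function $\max D_i$ if $m_i\ge0$, and the function $\min D_i$ otherwise. By Theorem \ref{well}, the system $\dot y_i=g_i(y,a_i)d_i(y)$ has a solution starting at $x$. It is a trajectory of $F$, so it stays in $S$. Along some sequence $h\downarrow0$, each average $\frac1h\int_0^hd_i(y(t))\,dt$ converges to a number $\delta_i\in[1/\Lambda,\Lambda]$. The vector with components $g_i(x,a_i)\delta_i$ then lies in $T^B_S(x)$, so $\sum_im_i\delta_i\le0$.

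It remains to check that the $i$th term of (\ref{HN}) is at most $m_i\delta_i$. Let $j=\ell(i)$. If $x_j\in N$, this is immediate. If $g_j(x,a_j)=0$, then $j$ is not a clock, so $i=j$ and $m_i=0$. In the remaining case, $y_j$ is monotone near $t=0$, with speed bounded between positive constants. Since $x_j\notin N$,
\[
\frac1h\int_0^h|d_i(y(t))-d_i(x)|\,dt\le Ch+\frac Ch\int_{x_j-Ch}^{x_j+Ch}|d_i(x^{j,s})-d_i(x)|\,ds\to0,
\]
where $C$ may now depend on $x$ and $a_j$. Thus $\delta_i=d_i(x)$, and the $i$th term equals $m_i\delta_i$. This proves Theorem \ref{char}.

\subsection{Proof of Theorem \ref{class}}\label{proof1}

Let $P$ be admissible. Let $\ell(i)$ be the element of $R_i$ if there is one, and $\ell(i)=i$ otherwise. Every system with pattern $P$ and single valued disturbances then satisfies $(L)$. Theorems \ref{char} and \ref{well} give (b) and (d), and (b) implies (c).

Suppose in addition that $R_i\subseteq J$ for all $i$, and allow set valued disturbances. Replace $A$ by $A\times[0,1]$. For each $i$ with $R_i=\emptyset$, replace $g_i$ by $g_i(x,a)[(1-\theta)\min D_i(x)+\theta\max D_i(x)]$, where $\theta\in[0,1]$, and replace $D_i$ by $\{1\}$. The new system contains the old one, has the same Hamiltonian, and satisfies $(L)$. So (b) and (c) hold for set valued disturbances. If instead $P$ is admissible and some $R_i\not\subseteq J$, then $R_i=\{i\}$ and $i\notin J$. In that case Example \ref{bump}, with the extra coordinates unconstrained and moving at unit speed, shows that both fail.

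Now let $P$ be inadmissible. After relabeling, one of the five cases below occurs. In each case we give a continuous vector field near $0$ that has pattern $P$, has one component equal to $1$, and has two solutions from $0$ that differ for all small $t>0$. Unlisted coordinates move at unit speed, and $g_i\equiv1$ unless stated otherwise.

Such a field suffices. Composing it with the projection onto a small cube centered at $0$ gives a bounded continuous field on $\R^n$ that has pattern $P$ and satisfies our standing assumptions. It violates (d). Extend an initial part of the first solution to $[0,\infty)$ by Peano's theorem, and let $S$ be its image. Then (\ref{tan}) holds. Since one coordinate equals $t$ along both solutions, $S$ is closed and the second solution leaves $S$. So (b) and (c) fail too.

\medskip\noindent\emph{Case 1: $\{1,2\}\subseteq R_1$.} Take $\dot x_1=1+2|x_1-x_2|^{1/2}$ and $\dot x_2=1$. The solutions are $(t,t)$ and $(t+t^2,t)$.

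\medskip\noindent\emph{Case 2: $\{2,3\}\subseteq R_1$.} Take $\dot x_1=1+12|x_2-x_3|^{1/2}$, $\dot x_2=1+x_1-x_3$ and $\dot x_3=1$. The solutions are $(t,t,t)$ and $(t+4t^3,t+t^4,t)$.

\medskip\noindent\emph{Case 3: $2\in R_1$ and $2\notin J$.} Take $\dot x_1=1+12|x_2|^{1/2}$, $\dot x_2=g_2(x):=x_1-x_3$ and $\dot x_3=1$. The solutions are $(t,0,t)$ and $(t+4t^3,t^4,t)$.

\medskip\noindent\emph{Case 4: $1\in R_2$ and $2\in R_3$.} We let two disturbances oscillate in resonance, so that shifting $x_2$ by half a period changes the mean speed of $x_3$. Let $\omega(s)=s\sin(s^{-4})$ for $s>0$, and $\omega(s)=0$ for $s\le0$. For small $s\ge0$, put $\sigma(s)=s(1-\pi s^4)^{-1/4}$. Then $\sigma(s)^{-4}=s^{-4}-\pi$ for $s>0$, so
\[
\omega(\sigma(s))=-\omega(s)+O(s^5),\qquad \sigma'(s)=1+O(s^4).
\]
Define
\[
\tau(s)=\int_0^s(1-\omega),\qquad X(s)=\int_0^s(1+\omega)(1-\omega),\qquad Y(s)=\int_0^s(1+\omega\circ\sigma)(1-\omega).
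\]
Integration by parts gives $\int_0^s\omega=O(s^6)$ and $\int_0^sr^2\cos(2r^{-4})\,dr=O(s^7)$. Therefore
\[
Y(s)-X(s)=\int_0^s(2\omega^2-2\omega)+O(s^6)=\frac{s^3}3+O(s^6).
\]
Set $\kappa=(\sigma'-1)/(Y-X)$ for small $s>0$, and $\kappa=0$ for $s\le0$. Then $\kappa(s)=O(s)$, so $\kappa$ is continuous. The function $\tau$ is a $C^1$ diffeomorphism near $0$. Writing $s=\tau^{-1}(x_1)$, consider
\begin{equation}\label{res}
\dot x_1=1,\qquad \dot x_2=d_2(x_1,x_3):=\frac{1+\kappa(s)(x_3-X(s))}{1-\omega(s)},\qquad \dot x_3=1+\omega(x_2).
\end{equation}
This field is continuous and positive near $0$. Its second component is Lipschitz off $\{1\}$, and its third is Lipschitz off $\{2\}$. Since $ds/dt=1/(1-\omega(s))$ when $t=\tau(s)$, both
\[
(\tau(s),\,s,\,X(s))\qquad\text{and}\qquad(\tau(s),\,\sigma(s),\,Y(s))
\]
solve (\ref{res}) as functions of $t$. They differ for $t>0$ because $\sigma(s)>s$.

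\medskip\noindent\emph{Case 5: $1\in R_2$ and $2\in R_1$.} In (\ref{res}), replace $x_2$ by the new coordinate $\tilde x_2=\int_0^{x_2}(1+\omega)$, and write $1+\omega(x_2)=q(\tilde x_2)$. The field becomes $(1,\,q\,d_2,\,q)$. Dividing by $q$ gives
\[
\big(1/q(\tilde x_2),\ d_2(x_1,x_3),\ 1\big),
\]
which has the required pattern. The two curves from Case 4 meet only at $0$, and after reparametrization they are solutions for this field. This proves Theorem \ref{class}.

\section{Infinitesimal Characterizations of Monotonicity}\label{sec5}

\subsection{Background and Statement of Results}

Angeli and Sontag \cite{AS} characterized monotonicity for locally Lipschitz control systems, and \cite{M} extends their criteria to disturbances that contain $0$. For orders given by pointed cones, that hypothesis is very restrictive: taking equal states and equal inputs in \cite[Theorem 3]{M} shows that a monotone system then has only the zero velocity at interior states. Positive disturbances do not have this defect. We consider
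\begin{equation}\label{mono}
\dot x_i=G_i(x,u):=g_i(x,u)\,d_i(x),\qquad u\in\U,\quad 1\le i\le n,
\end{equation}
where $\U\subseteq\R^m$ is compact, the $g_i$ are locally Lipschitz, and the $d_i:\R^n\to[1/\Lambda,\Lambda]$ are Borel. The input is now shared by all components.

The orders on states and inputs are given by nonempty closed sets $\Gamma\subseteq\R^n\times\R^n$ and $\U^{[2]}\subseteq\U\times\U$. We call (\ref{mono}) \emph{monotone} if every pair of trajectories that starts in $\Gamma$, and whose pair of inputs takes values in $\U^{[2]}$, remains in $\Gamma$. For $(u,w)\in\U^{[2]}$, let $G_{u,w}(x,y)=(G(x,u),G(y,w))$. For the componentwise order $\Gamma=\{(x,y):x\ge y\}$, Kamke's condition reads
\begin{equation}\label{kamke}
G_i(x,u)\ge G_i(y,w)\quad\text{whenever }x\ge y,\ x_i=y_i,\ (u,w)\in\U^{[2]}.
\end{equation}

\begin{theorem}\label{monothm}
Assume that each $d_i$ is Lipschitz off $\{i\}$. Then (\ref{mono}) is monotone if and only if there is a null set $N\subseteq\R$ such that
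\[
H^N_{G_{u,w}}(\xi,\zeta)\le0\quad\text{for all }(u,w)\in\U^{[2]},\ \xi\in\Gamma,\ \zeta\in\hat N_\Gamma(\xi),
\]
where $\ell$ is the identity. For the componentwise order, this holds if and only if there is a null set $N$ such that, for each $i$, (\ref{kamke}) holds whenever $x_i\notin N$.
\end{theorem}

The hypothesis on the $d_i$ is forced when they are continuous and each component can be driven in both directions. In that case Kamke's condition needs no accompanying uniqueness assumption.

\begin{corollary}\label{auto}
Let the $d_i$ be merely continuous, let $\U^{[2]}$ contain the diagonal, and suppose that $g_i(x,\cdot)$ takes both strict signs for each $i$ and $x$. Then (\ref{mono}) is monotone for the componentwise order if and only if (\ref{kamke}) holds. In that case each $d_i$ is Lipschitz off $\{i\}$.
\end{corollary}

\subsection{Proof of Theorem \ref{monothm} and Corollary \ref{auto}}

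Each $G_{u,w}$ satisfies $(L)$ in dimension $2n$, with disturbances that do not depend on $(u,w)$. By Theorem \ref{char}, the Hamiltonian condition is equivalent to the invariance of $\Gamma$ under all constant input pairs in $\U^{[2]}$, and hence under all step functions with values in $\U^{[2]}$.

Any measurable input pair with values in $\U^{[2]}$ is an $L^1[0,T]$ limit of such step functions. Given a pair of trajectories for it on $[0,T]$, choose a cube containing them in its interior. By Theorem \ref{well}, the solutions with the same initial states and sufficiently close inputs cannot reach the boundary of this cube. They therefore exist on $[0,T]$, and they converge uniformly to the given pair. As $\Gamma$ is closed, this proves the first assertion.

For the componentwise order, $\hat N_\Gamma(x,y)$ consists of the vectors $(-\lambda,\lambda)$ with $\lambda\ge0$ and $\lambda_i=0$ whenever $x_i>y_i$. Put $\mu(s)=\min\{s/\Lambda,s\Lambda\}$. The Hamiltonian is linear in $\lambda$, and when $x_i=y_i$ the coefficient of $\lambda_i$ is
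\[
G_i(y,w)-G_i(x,u)\ \text{ if }x_i\notin N,\qquad \mu(g_i(y,w))+\mu(-g_i(x,u))\ \text{ if }x_i\in N.
\]
The second expression is continuous and never exceeds the first. Since $\R\setminus N$ is dense, nonpositivity of the first for $x_i=y_i\notin N$ implies nonpositivity of the second for all $x_i=y_i$. This proves Theorem \ref{monothm}.

In Corollary \ref{auto}, monotonicity implies (\ref{kamke}), as one sees by differentiating Peano solutions with constant inputs at $t=0$. Conversely, assume (\ref{kamke}), so $G_i(\cdot,u)$ is nondecreasing in $x_k$ for $k\ne i$. On a small cube about any given point, we have $g_i(\cdot,u^+)>0>g_i(\cdot,u^-)$ for some $u^\pm\in\U$. There, $\log d_i+\log g_i(\cdot,u^+)$ is nondecreasing in $x_k$, while $\log d_i+\log|g_i(\cdot,u^-)|$ is nonincreasing in $x_k$. The difference quotients of $\log d_i$ in $x_k$ are thus bounded from both sides. Hence $d_i$ is Lipschitz off $\{i\}$, and Theorem \ref{monothm} gives monotonicity.

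\appendix
\section{Background in Nonsmooth and Real Analysis}\label{app}

Let $S\subseteq\R^n$ be closed and $x\in S$. The cone $T^B_S(x)$ consists of the limits of $(x^k-x)/h_k$ with $x^k\in S$ and $h_k\downarrow0$. The cone $\hat N_S(x)$ consists of those $\zeta$ for which $\langle\zeta,x'-x\rangle\le o(|x'-x|)$ as $x'\to x$ in $S$. Replacing $o(|x'-x|)$ by $O(|x'-x|^2)$ defines the proximal normals. The cone $\hat N_S(x)$ is the polar of $T^B_S(x)$. It contains $-\nabla V(x)$ whenever $V$ is differentiable at $x$ and has a local minimum over $S$ there; see \cite[Chapter 6]{RW}.

We use two classical facts about approximately continuous functions on $\R$; see \cite[Chapter 2]{Br}. First, a bounded approximately continuous function is the derivative of its indefinite integral at every point. The second is Zahorski's lemma \cite{Z}: if $Z$ is an $F_\sigma$ set that has density $1$ at each of its points, then there is an approximately continuous function $\chi$ with $0<\chi\le1$ on $Z$ and $\chi=0$ off $Z$.

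\begin{lemma}\label{major}
Let $I$ be a compact interval, let $\varphi:I\to[-M,M]$ be measurable, and let $\eta>0$. There is a function $k:\R\to[-M,M+1]$ that is everywhere the derivative of its indefinite integral, such that $k\ge\varphi$ at every point of $I$ and $\int_I(k-\varphi)\le\eta$.
\end{lemma}

\begin{proof}
For $\delta\in(0,1)$ and integers $0\le m\le2M/\delta$, let $E_m=\{s\in I:\varphi(s)>-M+m\delta\}$. On $I$, the function $-M+\delta\sum_m1_{E_m}$ lies between $\varphi$ and $\varphi+\delta$. Choose an $F_\sigma$ set $Z_m\subseteq\R\setminus E_m$ that has full measure in $\R\setminus E_m$ and consists of density points of that set. Let $\chi_m$ be given by Zahorski's lemma for $Z_m$. For integers $p\ge1$, the function $(1-\chi_m)^p$ is approximately continuous and lies between $1_{E_m}$ and $1$. It tends to $1_{E_m}$ almost everywhere as $p\to\infty$. Hence $k=-M+\delta\sum_m(1-\chi_m)^p$ has the required properties if $\delta$ is small and $p$ is then large.
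\end{proof}

\end{document}
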